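# Online Cloud Resource Provisioning Under Cost Budget: A Sharp Threshold for the Price of Non-Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*—An enterprise that rents cloud resources from a fixed budget must spend before it learns future prices. For concave utilities whose slopes lie in a range of ratio $\theta$, the optimal competitive ratio is $1+\ln\theta$. For non-concave utilities whose slope may also vary by a factor $c$ within a time slot, Liu, Chen, Liu and Yang obtained $c(1+\ln\theta)$. We determine when non-concavity has an asymptotic cost, for randomized algorithms that see the current utility function and face an oblivious adversary. For every $\varepsilon\in(0,1/2]$ we give an algorithm with ratio $(1+\varepsilon)\ln\theta+C_\varepsilon(1+\ln c)^{O(\log(1/\varepsilon))}$, and we prove that the order of the exponent is optimal. Consequently, if the per-slot cap is a fixed fraction of the budget, the optimal ratio is $(1+o(1))\ln\theta$ if and only if $1+\ln c=(\ln\theta)^{o(1)}$. The main tool is an online bin packing algorithm that pays for its bins by posting dual feasible prices.**

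## I. Introduction

The price of cloud capacity changes with demand and with the cost of electricity. An enterprise with a fixed budget therefore has to decide, slot by slot, whether the quality of service (QoS) now on offer is worth the money. QoS is often a non-concave function of spending. A few additional machines may change little, while enough machines to meet a latency target change a great deal.

The tight results for this kind of problem rely on concavity or on small decisions. If the return per dollar lies in a range of ratio $\theta$, the optimal competitive ratio is $1+\ln\theta$ for online knapsack with infinitesimal items [2], a relative of one-way trading [3]. Lin et al. [4] treated concave utilities, and Sun et al. [5] attained $1+\ln\theta$ for concave utilities with bounded slopes and rate limits. Large indivisible items are harder: the randomized ratio is 2 even when $\theta=1$ [6], [7].

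Liu, Chen, Liu and Yang [1] formulated the online resource provisioning problem (ORP) without concavity. In slot $t$, the slope of the utility lies between a base rate $p(t)$ and $cp(t)$, and base rates vary by a factor of at most $\theta$. Their algorithms are $c(1+\ln\theta)$-competitive when the budget is an integer multiple of the per-slot cap, and their lower bound is $1+\ln\theta$. Guessing a class of returns at random, as in [8], gives a ratio of order $1+\ln(c\theta)$ but loses a constant factor. Neither bound tells us whether non-concavity changes the leading term.

In [1], the parameter $c$ measures both the shape of the current utility function and the error in predicting it. We separate the two. Prediction error must be paid in full, by a short argument. Shape behaves very differently, and it is the subject of this paper.

Our contributions are as follows. They concern randomized algorithms and an oblivious adversary.

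- **An additive bound.** If the current utility function is observed, then for every cap the ratio
$$(1+\varepsilon)\ln\theta+C_\varepsilon(1+\ln c)^{O(\log(1/\varepsilon))}$$
is achievable (Theorem 2). The same bound holds for online knapsack with bounded value densities and arbitrary integer weights, with the capacity in place of $c$.
- **A sharp threshold.** In the same model, with the cap a fixed fraction of the budget, the best exponent is $\Theta(\log(1/\varepsilon))$. The optimal ratio is $(1+o(1))\ln\theta$ exactly when $1+\ln c=(\ln\theta)^{o(1)}$. For $\ln c=(\ln\theta)^\alpha$ with small fixed $\alpha$, it is $(1+2^{-\Theta(1/\alpha)})\ln\theta$ for large $\theta$ (Theorems 3 and 4).
- **Prediction error.** If the current utility is known only within a factor $\rho$, the optimal ratio below the threshold is $(1+o(1))\rho\ln\theta$ (Proposition 1).

Several ingredients come from earlier work. Accepting offers against a growing threshold is standard [2], [9], as is following one of several simulated solutions at random [8]. Dual feasible functions are a classical tool in bin packing [10]. Gupta and Radovanović [11] use dual prices for stochastic bin packing, with an error polynomial in the bin capacity. Our threshold needs polylogarithmic dependence, which is the main new step. The positions used in our lower bound are a randomized form of the iterated binary search of Qiao and Valiant [12] for the sign-preservation game; see also [13].

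Section II gives the model. Section III solves a priced bin packing problem, and Section IV uses it to solve ORP. Section V proves the lower bounds and the threshold. Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

*a) Cost and Cost Constraints:* There are $T$ time slots, and $T$ is unknown. The budget is normalized to 1. In slot $t$ the enterprise spends $x_t\in[0,\delta]$, where $\delta\in(0,1]$ is the per-slot cap.

*b) Quality of Service:* Slot $t$ yields QoS $f_t(x_t)$, where $f_t$ is differentiable and $f_t(0)=0$. We keep the two assumptions of [1].

**Assumption 1.** $p(t)\le f_t'(x)\le c\,p(t)$ for all $x\in[0,\delta]$, where $c\ge1$ is known.

**Assumption 2.** $p(t)\in[L,U]$ with $L>0$, and $\theta=U/L$ is known.

*c) Information Revealing Manner:* As in [4], [5], the function $f_t$ is revealed at the start of slot $t$. This is more information than in [1], where only $p(t)$ is revealed. Section V-A treats imprecise observations, including the model of [1]. Our algorithm does not need $L$ or $U$, and our lower bounds hold even if they are known.

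### B. Online Optimization Problem Formulation

The offline optimum is
$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^T f_t(x_t):\ \sum_{t=1}^T x_t\le1,\ \ x_t\in[0,\delta]\Big\}.\tag{ORP}$$

**Definition 1.** A randomized online algorithm is *$\pi$-competitive* if, on every input fixed in advance, it is feasible for every outcome of its random choices and its expected QoS is at least $\mathrm{OPT}/\pi$. We write $\mathrm{CR}(\theta,c,\delta)$ for the infimum of achievable $\pi$.

A randomized algorithm can be viewed as filling many copies of the budget, or *bins*, and following a random one. Its ratio then depends on how many bins it needs. We study this packing question first.

## III. Online Algorithm Design and Analysis for Priced Bin Packing

Fix integers $M\ge k\ge2$. Bins have capacity $M$, and a *size* is an integer in $[M/k,M]$. A price list $w$ maps sizes to $[0,1]$. It is *dual feasible* if
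$$s_1+\dots+s_j\le M\quad\Longrightarrow\quad w(s_1)+\dots+w(s_j)\le1,\tag{1}$$
where sizes may repeat.

A *packer* posts a dual feasible price list before each request. An adversary sees the list, chooses a size $s$ and pays $w(s)$. The packer must then place the request in a bin, irrevocably. We want the number of bins to be little more than the total payment.

Fix $\eta\in\{1/2,1/4,1/8,\dots\}$ and put
$$\ell=16\log_2(1/\eta),\qquad h=\lceil2\eta^{-2}\ln k\rceil,\qquad D=1+\lfloor\log_2M\rfloor .$$

The idea is to fill part of a bin now and finish it after the requested sizes have moved in a favorable direction. A large move is favorable for a constant fraction of the ways to split a bin. The adversary can avoid large moves only by zooming in, and it can zoom in only about $D$ times in a row.

### A. Grouping the Requests

A *configuration* is a vector $x=(x_1,\dots,x_j)$ of sizes with $j\ge2$ and sum exactly $M$. Necessarily $j\le k$. Unless it gets a bin of its own, a request of size $s$ will be labeled with a configuration $x$ and a *role* $i\in[j]=\{1,\dots,j\}$ such that $x_i\ge s$. Norms and diameters below refer to the maximum norm.

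Two configurations are in the same *class* if they have the same length and the same vector $(\lfloor k^2x_i/M\rfloor)_i$. The number of classes is bounded in terms of $k$. Classes have the following property.

> **(P)** A bin is not overfull if its requests come from one class, have distinct roles, and omit some role.

Indeed, comparison with any fixed configuration of the class bounds the load by $(M-M/k)+k\cdot M/k^2=M$.

Each class is handled separately. Fix one, of length $j$. Let $\mathcal S$ be the family of nonempty proper subsets of $[j]$, and put $J=|\mathcal S|/\eta$ and $H=Jh$.

For a configuration $u$ in the class, we define a Whitney-type partition $\mathcal P(u)$ of the class. One cell is $\{u\}$. For $0\le d<D$, the shell $2^d\le\|x-u\|<2^{d+1}$ is cut into at most $(40k)^k$ cells by a grid of side $2^d/(10k)$. Thus there are at most $W=1+(40k)^kD$ cells, and every cell $E$ satisfies
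$$\operatorname{diam}E\le\frac{\|x-u\|}{10k}\qquad\text{for all }x\in E.\tag{2}$$

We arrange the requests into binary trees called *groups*. A level-0 instance of the grouping procedure cuts the requests it receives into consecutive *leaves*, which are the level-0 groups. The cutting rule is given in Section III-B. For now, we only use that each leaf except the instance's last has at least $H$ requests.

A level-$(e+1)$ group has a *first child* and possibly a *second child*, both of level $e$. Algorithm 1 builds these groups, with parameters
$$B_0=1,\qquad Q_e=W(W+1)B_e\,\ell\,2^\ell H,\qquad B_{e+1}=(D+3)Q_e .$$

> **Algorithm 1: a level-$(e+1)$ instance**
>
> The instance keeps a current *block* and a list of open *sites*, both initially empty. A site consists of a cell $E$, a point $a\in E$, and some unpaired first children. A request with configuration $x$ is handled as follows.
>
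> 1. Suppose some open site has $\|x-a\|\ge2k\operatorname{diam}E$, and take the oldest such site. It keeps one level-$e$ instance for each cell of $\mathcal P(a)$. Forward the request to the instance for the cell of $x$. If this begins a new level-$e$ group, pair that group, as second child, with an unpaired first child of the site. Record the *reference points* $a$ and $b=x$. Close the site if it has no unpaired first child left.
> 2. Otherwise, add the request to the current block. The first configuration of a block is its *anchor* $u$. The block keeps one level-$e$ instance for each cell of $\mathcal P(u)$. Forward the request to the instance for the cell of $x$. Every group begun by these instances is the first child of a new level-$(e+1)$ group.
> 3. When the block has $Q_e$ requests, end it and start an empty one. Each cell $E$ that received a request becomes an open site, with any point $a\in E$ and with the first children formed in $E$.

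All requests of a first child precede all requests of its sibling. Moreover, the test in Step 1 and (2) give the following property.

> **(G)** In a group with reference points $a,b$, every configuration of the first child is within $\|b-a\|/(2k)$ of $a$, and every configuration of the second child is within $\|b-a\|/(2k)$ of $b$.

**Lemma 1.** *For $0\le e\le\ell$, a level-$e$ instance that has received $n$ requests has begun at most $(1+e/\ell)\,n/(2^eH)+B_e$ groups of level $e$.*

*Proof.* The claim is clear for $e=0$. Assume it for some $e<\ell$, and consider a level-$(e+1)$ instance.

We first bound the number of unpaired first children. Suppose $N$ ended blocks still have an open site. List them in order, with anchors $u_1,\dots,u_N$, and choose an open site $(E_\nu,a_\nu)$ from each. Put $r_\nu=\|a_\nu-u_\nu\|$. For $\nu'>\nu$, the anchor $u_{\nu'}$ failed the test in Step 1 while site $\nu$ was open. By (2),
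$$\|u_{\nu'}-a_\nu\|<2k\operatorname{diam}E_\nu\le r_\nu/5 .$$
Whenever the indices exist, it follows that
$$\|u_{\nu+1}-u_\nu\|>4r_\nu/5,\qquad\|u_{\nu+2}-u_{\nu+1}\|<2r_\nu/5 .$$
So the $N-1$ distances between consecutive listed anchors are positive integers, at most $M$, and each is less than half of the preceding one. Hence $N\le D+1$. Including the current block, at most $(D+2)Q_e$ first children are unpaired.

There are at most $n/Q_e+1$ blocks. Each of them, together with its sites, uses at most $W(W+1)$ level-$e$ instances. By induction, the total number of level-$e$ groups is at most
$$\Big(1+\frac e\ell\Big)\frac n{2^eH}+\Big(\frac n{Q_e}+1\Big)W(W+1)B_e\le\Big(1+\frac{e+1}\ell\Big)\frac n{2^eH}+Q_e .$$
The number of level-$e$ groups plus the number of unpaired first children is twice the number of level-$(e+1)$ groups. The claim follows. ∎

Each class runs one level-$\ell$ instance, whose level-$\ell$ groups we call *trees*. Since $B_{e+1}=O_{k,\eta}(D^3)B_e$, after $n$ requests the number of trees is at most
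$$\frac{2n}{2^\ell H}+O_{k,\eta}(D^{3\ell}).\tag{3}$$

### B. Packing and Pricing

Write $v(S)=\sum_{i\in S}v_i$. A group with two children and $v=b-a$ *favors* $S\in\mathcal S$ if $v(S)\ge\|v\|/2$.

**Lemma 2.** *A group with two children favors at least a quarter of the sets in $\mathcal S$. Suppose it favors $S$, and a bin holds requests with distinct roles, those with roles in $S$ coming from the first child and the others from the second. Then the bin is not overfull.*

*Proof.* If $v=0$, every set is favored. Otherwise, choose $i$ with $|v_i|=\|v\|$, and pair the subsets of $[j]$ that differ only in $i$. In each pair, some set has $|v(S)|\ge\|v\|/2$. Since $v([j])=0$, complementation reverses the sign of $v(S)$. So at least $2^{j-2}$ sets have $v(S)\ge\|v\|/2>0$, and all of them lie in $\mathcal S$.

By (G), the load of the bin is at most
$$a(S)+b([j]\setminus S)+\frac{j\|v\|}{2k}\le M-v(S)+\frac{\|v\|}2\le M.\qquad∎$$

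A leaf has an *address* $z\in\{0,1\}^\ell$ in its tree, where $z_e=1$ if the leaf lies in the second child of its level-$e$ ancestor. The leaf is *rich* if $z$ has at least $\ell/4$ ones, and *poor* otherwise.

Each tree has one *lane* for each pair $(S,y)\in\mathcal S\times\{0,1\}^\ell$. The lane *visits* a leaf with address $z$ if, for every $e$, one of the following holds:

- $y_e=z_e$;
- $z_e=1$ and the leaf's level-$e$ ancestor favors $S$.

Which lanes visit a leaf is known as soon as the leaf begins.

**Lemma 3.** *(i) If a lane $(S,y)$ visits two leaves, their lowest common ancestor favors $S$. (ii) At least $J$ lanes visit each rich leaf. (iii) A tree has at most $\eta2^\ell$ poor leaves.*

*Proof.* (i) Let the ancestor have level $e$. The earlier leaf has $z_e=0$, which forces $y_e=0$. The later leaf has $z_e=1\ne y_e$, so the ancestor favors $S$.

(ii) Let $m(S)$ count the levels $e$ at which $z_e=1$ and the ancestor favors $S$. The number of visiting lanes is $\sum_{S\in\mathcal S}2^{m(S)}$. By Lemma 2, the average of $m(S)$ is at least $\ell/16$. By convexity, the sum is at least $|\mathcal S|2^{\ell/16}=J$.

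(iii) By Hoeffding's inequality, the fraction of poor addresses is at most $\exp(-\ell/8)\le\eta$. ∎

We can now state the packer.

> **Algorithm 2: the packer**
>
> *Sessions.* A leaf ends after $J$ consecutive sessions. A session counts its requests of each role, $n_1,\dots,n_j$, and ends when some count reaches $h$. In a rich leaf, the sessions use distinct lanes that visit the leaf. In a poor leaf, each session uses an extra lane of its own, with an arbitrary $S\in\mathcal S$.
>
> *Placement.* Each session opens $h$ *new* bins. Its $h$ *old* bins are the new bins of the previous session on its lane. If there is no previous session, it opens $h$ more empty bins for this purpose. The $d$-th request of role $i$ goes into the $d$-th new bin if $i\in S$, and into the $d$-th old bin otherwise.
>
> *Prices.* For each configuration $x$, find the session that would receive the next request if that request had configuration $x$. This may be a new session, with all counts zero. The price of the label $(x,i)$ is
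> $$\frac{(1+\eta)^{n_i}}{\sum_{i'}(1+\eta)^{n_{i'}}}.$$
> Let $w(s)$ be the least price of a label $(x,i)$ with $x_i\ge s$, over all classes, and give a request of size $s$ such a cheapest label. If there is no such label, let $w(s)=1$ and give the request its own bin.

An ended leaf has at least $Jh=H$ requests, as Lemma 1 requires.

**Theorem 1.** *Algorithm 2 posts dual feasible prices and never overfills a bin. After any $n$ requests,*
$$\text{bins opened}\ \le\ \text{total payment}+7\eta n+C_{k,\eta}\,D^{48\log_2(1/\eta)},$$
*where $C_{k,\eta}$ does not depend on $M$ or $n$.*

*Proof.* *Prices.* The session that receives a request depends on its configuration and not on its role. So the prices of the labels $(x,1),\dots,(x,j)$ sum to 1. Any two or more sizes with sum at most $M$ become a configuration when one of them is increased suitably. This proves (1), the case of one size being trivial.

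*Feasibility.* A bin on a lane with set $S$ receives distinct roles in $S$ from at most one session, and distinct roles outside $S$ from at most one later session. If only one kind is present, (P) applies. Otherwise the two sessions lie in different leaves visited by the lane, and Lemmas 3(i) and 2 apply.

*New bins of ended sessions.* A request that pays $\omega$ multiplies its session's value of $\sum_i(1+\eta)^{n_i}$ by $1+\eta\omega$. So the total payment $A$ of an ended session satisfies $(1+\eta)^h\le k\exp(\eta A)$. This gives
$$A\ge(1-\eta/2)h-\eta^{-1}\ln k\ge(1-\eta)h .$$
The session has at least $h$ requests. Therefore the new bins of ended sessions, together with the bins of unlabeled requests, number at most the total payment plus $\eta n$.

*Other bins.* In one tree, the remaining bins are of three kinds:

- at most $|\mathcal S|2^\ell h=\eta2^\ell H$ initial old bins of its lanes;
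- at most $\eta2^\ell Jh=\eta2^\ell H$ initial old bins of extra lanes, by Lemma 3(iii);
- at most $2^\ell h\le\eta2^\ell H$ new bins of unfinished sessions, since each leaf has at most one such session.

Multiplying $3\eta2^\ell H$ by (3) and summing over the classes gives $6\eta n+O_{k,\eta}(D^{3\ell})$. ∎

## IV. Algorithm Design for General ORP

### A. The Pack-and-Sample Algorithm

Fix $\gamma\in\{1/2,1/4,\dots\}$. We use packers with parameters
$$k=\gamma^{-2},\qquad\eta=\gamma^4,\qquad M=\lceil c\rceil\gamma^{-3}.$$
We divide all sizes by $M$. Bins then have capacity 1, and the sizes are the multiples of $1/M$ in $[\gamma^2,1]$. Both $\gamma^2$ and $\gamma$ are sizes.

A single packer's prices can change abruptly, so we average many packers. A *bank* consists of $P=\gamma^{-7}$ packers, and $\bar w$ denotes the average of their current price lists. The bank sends each request to a packer that is cheapest for it. A request of size $s$ therefore pays at most $\bar w(s)$, and it changes each value of $\bar w$ by at most $1/P$. The list $\bar w$ satisfies (1), so $\bar w(s)\le1/\lfloor1/s\rfloor\le2s$ and $\bar w(\gamma)\le\gamma$.

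Let $X$ consist of the amounts in $[0,\delta]$ that are at most $\gamma^2$ or are multiples of $1/M$. An amount in $X$ is *small* if it is at most $\gamma^2$, and *large* otherwise. A bank's current *charge* for $x\in X$ is
$$q(x)=\gamma x+\begin{cases}\bar w(x),&x\text{ large},\\ x\,\bar w(\gamma)/\gamma,&x\text{ small}.\end{cases}$$
Thus $\gamma x\le q(x)\le3x$.

The algorithm runs $k$ banks with a common threshold $\lambda$. The bins of all packers are numbered in order of opening. The integer $Z$, given in Lemma 6, bounds their number.

> **Algorithm 3: Pack-and-Sample (PAS)**
>
> Set $\lambda=0$ and draw $\zeta$ uniformly from $\{1,\dots,Z\}$. In slot $t$, each bank takes one turn:
>
> 1. *Purchase* an amount $x\in X$ that maximizes $f_t(x)-\lambda q(x)$.
> 2. If $x$ is large, make a request of size $x$ and record the purchase in the bin that receives it.
> 3. If $x$ is small and positive, put it in the bank's current *container*, which has capacity $\gamma$. If there is no container or $x$ does not fit, first close the current container, if any, and obtain a new one by a request of size $\gamma$. Record the purchase in the container's bin.
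> 4. Increase $\lambda$ by $\gamma f_t(x)$.
>
> Spend the amount recorded in bin $\zeta$ during slot $t$, or 0 if there is none.

Every bin belongs to one bank, so it receives at most one purchase per slot. Its purchases sum to at most 1. Hence PAS is feasible for every $\zeta$. The simulation does not depend on $\zeta$.

### B. Performance Analysis

Since $0\in X$, every purchase has $f_t(x)\ge\lambda q(x)$. The update in Step 4 therefore satisfies
$$\lambda_{\rm new}\ge(1+\gamma q(x))\lambda\ge(1+\gamma^2x)\lambda.\tag{4}$$
A closed container holds more than $\gamma-\gamma^2\ge\gamma^2$. So the following property holds.

> **(V)** Except for its last container, each request of a bank carries purchases of total amount at least $\gamma^2$. These purchases are made in the turn of the request or later, and different requests carry different purchases.

Let $\lambda^*$ be the final threshold, and let $q^*$ be the final charge function of a given bank.

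**Lemma 4.** *At the start of any turn of the bank, $\lambda q(x)\le(1+\gamma^4)\lambda^*q^*(x)$ for all $x\in X$.*

*Proof.* One request changes $q(x)$ by at most $x/(\gamma^2P)=\gamma^5x$. This is at most $\gamma^4$ times the new value of $q(x)$. If the bank makes $\nu$ requests from this turn on, then $q(x)\le(1+\gamma^4)^\nu q^*(x)$. By (4) and (V), we also have $\lambda^*\ge(1+\gamma^4)^{\nu-1}\lambda$. The two bounds give the claim. ∎

**Lemma 5.** $(1-\gamma)\mathrm{OPT}\le(1+4\gamma)\lambda^*$.

*Proof.* Take an optimal solution and round each amount above $\gamma^2$ down to a multiple of $1/M$. Call the result $\hat x_t\in X$. A rounded slot had utility at least $\gamma^2p(t)$ and loses at most $cp(t)/M\le\gamma^3p(t)$. Hence $\sum_tf_t(\hat x_t)\ge(1-\gamma)\mathrm{OPT}$.

The purchases of all banks have total utility $\lambda^*/\gamma$. Choose a bank whose purchases have total utility at most $\lambda^*/(\gamma k)=\gamma\lambda^*$.

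Let $s$ be the sum of the small $\hat x_t$. The large $\hat x_t$ and $\lfloor s/\gamma\rfloor$ copies of $\gamma$ fit in one bin. By (1) and $\bar w(\gamma)\le\gamma$, we get $\sum_tq^*(\hat x_t)\le1+2\gamma$.

If the bank purchases $x$ in slot $t$, then Step 1 gives $f_t(\hat x_t)\le f_t(x)+\lambda q(\hat x_t)$. Summing over $t$ and applying Lemma 4,
$$\sum_tf_t(\hat x_t)\le\gamma\lambda^*+(1+\gamma^4)(1+2\gamma)\lambda^*\le(1+4\gamma)\lambda^*.\qquad∎$$

**Lemma 6.** *For a constant $C'_\gamma$ depending only on $\gamma$, the number of bins is at most*
$$Z=\Big\lceil\gamma^{-1}(1+10\gamma)(1+3\gamma)\ln\theta+C'_\gamma(1+\ln c)^{192\log_2(1/\gamma)}\Big\rceil .$$

*Proof.* Let $G$ be the sum of the charges of all purchases, each taken at the time of purchase.

*Charges.* Consider the purchases made while $\lambda<L$. Apart from the last one, they have total utility at most $L/\gamma$, and hence total amount at most $1/\gamma$. Including the last one, their charges sum to at most $3/\gamma+3$.

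A positive purchase requires $\lambda\gamma x\le f_t(x)\le cUx$. Hence $\lambda^*\le cU/\gamma+\gamma cU\le2cU/\gamma$. By (4), a purchase made when $\lambda\ge L$ raises $\ln\lambda$ by at least $\gamma q(x)/(1+3\gamma)$. Therefore
$$\gamma G\le(1+3\gamma)\ln(2c\theta/\gamma)+5.\tag{5}$$

*Requests.* By (V) and $q(x)\ge\gamma x$, the total number of requests is $n\le G/\gamma^3+k$.

*Payments.* A large purchase pays its packer at most its charge. Now consider a closed container, and let $\omega$ be the value of $\bar w(\gamma)$ just before it was requested. Its payment is at most $\omega$. Let $\nu$ count the bank's requests from this one up to, but excluding, the next container request.

Each purchase in the container was charged at least $(\omega-\nu/P)/\gamma$ per unit, and the container holds more than $\gamma(1-\gamma)$. So
$$\omega\le\frac{\text{charges of its purchases}}{1-\gamma}+\frac\nu P .$$
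The numbers $\nu$ sum to at most $n$, and each bank's last container pays at most 1. The total payment is thus at most $(1+2\gamma)G+\gamma^7n+k$.

*Bins.* Apply Theorem 1 to all $kP$ packers. The number of bins is at most
$$(1+2\gamma)G+8\gamma^4n+O_\gamma\big(D^{192\log_2(1/\gamma)}\big)\le(1+10\gamma)G+O_\gamma\big(D^{192\log_2(1/\gamma)}\big).$$
Now use (5) and $D=O_\gamma(1+\ln c)$. ∎

These lemmas give the **main upper bound**.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $K=192(\lceil\log_2(1/\varepsilon)\rceil+6)$. There is a constant $C_\varepsilon$ such that, in the model of Section II, for all $\theta,c\ge1$ and $\delta\in(0,1]$,*
$$\mathrm{CR}(\theta,c,\delta)\le(1+\varepsilon)\ln\theta+C_\varepsilon(1+\ln c)^K.\tag{6}$$

*Proof.* By Lemma 6, every positive purchase is recorded in one of the bins $1,\dots,Z$. So the expected QoS of PAS is $\lambda^*/(\gamma Z)$. By Lemma 5, its ratio is at most $\gamma Z(1+4\gamma)/(1-\gamma)$. Take $\log_2(1/\gamma)=\lceil\log_2(1/\varepsilon)\rceil+6$. The coefficient of $\ln\theta$ is then at most $\exp(19\gamma)\le1+\varepsilon$. ∎

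Outside the rounding step of Lemma 5, the analysis uses only $Lx\le f_t(x)\le cUx$. It therefore also covers indivisible purchases.

**Corollary 1.** *Consider online knapsack with integer capacity $B$. Each slot offers a finite menu of items, of which at most one may be taken. Weights are arbitrary integers in $[1,B]$, and value-to-weight ratios lie in a range of known ratio $\theta$. With $\varepsilon$, $K$ and $C_\varepsilon$ as above, some randomized algorithm has ratio at most $(1+\varepsilon)\ln\theta+C_\varepsilon(1+\ln B)^K$.*

*Proof.* Scale the capacity to 1 and run PAS with $M=B\gamma^{-3}$. In Step 1, maximize over the current menu and the empty choice. All weights are multiples of $1/M$, so Lemma 5 needs no rounding. The rest is unchanged. ∎

## V. Lower Bounds and the Threshold

Both lower bounds use the standard device of inputs with geometrically increasing values.

**Lemma 7.** *Let $\beta\in(0,1]$, $n=\lfloor\beta^{-1}\ln\theta\rfloor$ and $V_i=\exp(\beta i)$. Consider a random input made of phases $0,\dots,n$, and let $Y_i$ be the QoS that an algorithm earns in phase $i$. Suppose that*

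- *for every $i$, the expected optimum of phases $0,\dots,i$ is at least $a_1V_i$;*
- *every deterministic online algorithm has $\mathbb E\sum_iY_i/V_i\le a_2$.*

*Then every randomized algorithm has ratio at least $(a_1/a_2)(1-\beta/2)(1-\beta+\ln\theta)$.*

*Proof.* The input could end after any phase. So a $\pi$-competitive algorithm has $\mathbb E[Y_0+\dots+Y_i]\ge a_1V_i/\pi$ for all $i$. Multiply this by $1/V_i-1/V_{i+1}$ for $i<n$, and by $1/V_n$ for $i=n$. Summing gives
$$a_2\ge\mathbb E\sum_i\frac{Y_i}{V_i}\ge\frac{a_1}\pi\Big(1+n\big(1-\exp(-\beta)\big)\Big).$$
Finally, $1-\exp(-\beta)\ge\beta(1-\beta/2)$ and $n\beta\ge\ln\theta-\beta$. ∎

### A. The Price of Prediction Error

Suppose that $f_t$ is only a forecast. The true utility $F_t$ satisfies $f_t\le F_t\le\rho f_t$ and is revealed after the decision. Both the algorithm and the optimum are evaluated on $F_t$.

**Proposition 1.** *In this model, the optimal randomized ratio is at most $\rho\,\mathrm{CR}(\theta,c,\delta)$. It is at least $\rho(1+\ln\theta)$, even if all $f_t$ and $F_t$ are linear.*

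*Proof.* For the upper bound, run an algorithm on the forecasts.

For the lower bound, fix $\mu\in(0,1)$ and let phase $i$ consist of many slots with $f_t(x)=V_ix$. Independently in each slot, $F_t=\rho f_t$ with probability $\mu$, and $F_t=f_t$ otherwise. Each decision is independent of its own slot's coin, so we can take $a_2=1+\mu\rho$. A long enough phase contains $\lceil1/\delta\rceil$ slots with $F_t=\rho f_t$ with probability at least $1-\mu$, so we can take $a_1=(1-\mu)\rho$. Let $\mu,\beta\to0$ in Lemma 7. ∎

The information model of [1] corresponds to $f_t(x)=p(t)x$, with $\rho$ equal to the parameter $c$ of that paper. So its ratio cannot be improved without more information about the current slot. Taking $\rho=1$ also recovers the known bound $\mathrm{CR}\ge1+\ln\theta$.

### B. The Price of Non-Concavity

We return to exactly observed utilities.

**Theorem 3.** *For every $\delta\in(0,1]$ there is $g_\delta>0$ with the following property. For every integer $\ell\ge1$ there is $C_{\delta,\ell}$ such that, if $\ln\theta\ge1$ and $\ln c\ge C_{\delta,\ell}(\ln\theta)^{1/\ell}$, then*
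$$\mathrm{CR}(\theta,c,\delta)\ge(1+g_\delta2^{-\ell})\ln\theta .$$

*Proof.* We construct offers that use the whole budget well only when two of them fit together. The algorithm must commit to one of the two before it knows whether a partner will come.

*Nominal sizes.* Choose an integer $m\ge1$ with $m+2>1/\delta$. Choose $s_1,s_2,s_3\in(0,\delta)$, linearly independent over $\mathbb Q$, with $s_1+s_2+ms_3=1$. Such numbers are obtained by perturbing three equal numbers and rescaling.

No other nonnegative integer combination of the $s_i$ equals 1, and only finitely many combinations are below 2. So there is $g\in(0,1/2)$ such that all other combinations lie outside $[1-g,1+g]$, and $(1+g)s_i\le\delta$ for each $i$.

Put $\mu=\beta=g2^{-\ell-4}$, and let $n$ be as in Lemma 7. Each phase has $R=\lceil\log_2(1/\mu)\rceil$ *rounds*. Let $b=\lceil(R(n+1))^{1/\ell}\rceil$. Index the rounds by the first $R(n+1)$ vectors $r\in[b]^\ell$ in lexicographic order.

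*Positions.* Give each nonempty prefix $(r_1,\dots,r_e)$ an independent uniform sign $\sigma(r_1,\dots,r_e)$. Round $r$ has the integer position
$$y(r)=\sum_{e=1}^\ell2^{(b+2)(\ell-e)}\sum_{1\le d<r_e}\sigma(r_1,\dots,r_{e-1},d)\,2^{b-d}.$$
We have $|y(r)|\le2^{(b+2)\ell}$. The positions of the rounds up to and including $r$ do not involve the $\ell$ signs of the prefixes of $r$.

Let $r'$ be a later round, first differing from $r$ in coordinate $e$. In $y(r')-y(r)$, the terms before $e$ cancel. Term $e$ has sign $\sigma(r_1,\dots,r_e)$ and magnitude at least $2\cdot2^{(b+2)(\ell-e)}$. The remaining terms have total magnitude at most $2^{(b+2)(\ell-e)}$. So the difference has sign $\sigma(r_1,\dots,r_e)$. This gives the following property.

> **(S)** Given the positions through round $r$, all later positions are below $y(r)$ with probability at least $2^{-\ell}$. The same holds with "above" in place of "below".

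*Utilities.* Put
$$\tau=\frac g8\,2^{-(b+2)\ell}\min_is_i,\qquad\omega=\frac\tau{m+2}.$$
Fix a differentiable function $\phi$ with $0\le\phi'\le2$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. In phase $i$, an *offer* of type $j$ and size $s$ is a slot with utility
$$f(x)=V_i\Big(\mu x+s_j\,\phi\Big(\frac{x-s}\omega\Big)\Big).$$
Round $r$ consists of the following offers, in order:

1. $m$ offers of type 3 and size $s_3$;
2. one offer of type 1 and size $s_1+\tau y(r)$;
3. with probability $1/2$, independently of everything else, one offer of type 2 and size $s_2-\tau y(r)$.

Every offer of type $j$ has $s\le\delta$ and $s-\omega\ge(1-g/4)s_j>0$. In particular, $f(0)=0$. Assumptions 1 and 2 hold with $p(t)=\mu V_i$, provided that $c\ge1+2/(\mu\omega)$. The logarithm of this bound is $O_{\delta,\ell}(b)=O_{\delta,\ell}((\ln\theta)^{1/\ell})$, which determines $C_{\delta,\ell}$.

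*The optimum.* In a round that includes its type-2 offer, the sizes sum to 1, and buying all the offers yields at least $V_i$. A phase contains such a round with probability $1-2^{-R}$. So we can take $a_1=1-\mu$.

*An online algorithm.* Say that an offer is *taken* if more than $s-\omega$ is spent on it. Let $N$ be the sum of the nominal sizes $s_j$ of the taken offers. Then $\sum_iY_i/V_i\le\mu+N$. The budget gives $(1-g/4)N\le1$, so $N\le1+g$. Hence either $N=1$ or $N<1-g$.

If $N=1$, the taken offers are $m$ offers of type 3, one of type 1 in some round $r$, and one of type 2 in some round $r'$. The spending then exceeds $1+\tau(y(r)-y(r')-1)$. Positions are integers, so feasibility requires
$$y(r)\le y(r').\tag{7}$$

If no offer of type 1 or 2 is taken, then $N\ne1$. Otherwise, condition on the history up to the first such offer taken.

- Suppose it has type 1. By (S), with probability at least $2^{-\ell-1}$ its round has no type-2 offer and all later positions are lower. Then (7) cannot hold.
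- Suppose it has type 2. Any type-1 partner must come from a later round. With probability at least $2^{-\ell}$ all later positions are higher, and again (7) cannot hold.

Thus $\mathbb EN\le1-g2^{-\ell-1}=1-8\mu$, and we can take $a_2=1-7\mu$. Lemma 7 gives
$$\mathrm{CR}\ge\frac{(1-\mu)(1-\mu/2)}{1-7\mu}\ln\theta\ge(1+4\mu)\ln\theta .$$
This is the claim with $g_\delta=g/4$. ∎

Take $\ell=2$ and the least $c$ allowed by the theorem. All slopes then lie in a range of ratio $c\theta=\theta^{1+o(1)}$. Hence the concavity assumption in the single-budget result of [5] cannot be dropped, even asymptotically and with randomization.

### C. The Threshold

Combining the two bounds gives the **main result**.

**Theorem 4.** *Fix $\delta\in(0,1]$. In the model of Section II, the following hold.*

*(a) Let $c=c(\theta)\ge1$ and $\theta\to\infty$. Then*
$$\frac{\mathrm{CR}(\theta,c,\delta)}{\ln\theta}\to1\quad\Longleftrightarrow\quad\ln(1+\ln c)=o(\ln\ln\theta).$$

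*(b) Let $\ln c=(\ln\theta)^\alpha$ with $\alpha>0$ fixed. As $\theta\to\infty$, the lower and upper limits of $\mathrm{CR}/\ln\theta-1$ are both $2^{-\Theta(1/\alpha)}$, for all sufficiently small $\alpha$.*

*(c) Every exponent $K$ for which a bound of the form (6) holds for all $\theta$ and $c$ satisfies $K\ge\log_2(1/\varepsilon)-O_\delta(1)$. So the best exponent is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* (a) If the condition holds, then $(1+\ln c)^K=o(\ln\theta)$ for every fixed $K$. Theorem 2 and the bound $\mathrm{CR}\ge1+\ln\theta$ give the limit. If the condition fails, then $1+\ln c\ge(\ln\theta)^\alpha$ for some $\alpha>0$ along a sequence $\theta\to\infty$. Theorem 3 with $\ell>1/\alpha$ keeps the quotient away from 1 along this sequence.

(b) Theorem 3 with $\ell=\lfloor1/\alpha\rfloor+1$ shows that the lower limit is at least $g_\delta2^{-1/\alpha-1}$. For the upper limit, let $j$ be the largest integer with $192(j+6)\alpha<1$. For small $\alpha$, we have $j\ge1$ and $j=\Theta(1/\alpha)$. Theorem 2 with $\varepsilon=2^{-j}$ shows that the upper limit is at most $2^{-j}$.

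(c) Let $\ell\ge1$ be any integer with $g_\delta2^{-\ell}>\varepsilon$, and take $\ln c=C_{\delta,\ell}(\ln\theta)^{1/\ell}$. By Theorem 3, the additive term in (6) must be $\Omega(\ln\theta)$ as $\theta\to\infty$. This forces $K\ge\ell$. ∎

By Proposition 1, under the condition in (a) the optimal ratio with forecast error $\rho$ is $(1+o(1))\rho\ln\theta$.

## VI. Conclusion

We have determined when non-concave utilities change the leading term of the randomized competitive ratio of ORP, for observed utilities and a fixed cap. They leave it unchanged exactly when the slope variation within a slot is at most $\exp((\ln\theta)^{o(1)})$. For $\ln c=(\ln\theta)^\alpha$ with small $\alpha$, the relative loss is $2^{-\Theta(1/\alpha)}$. Prediction error, in contrast, multiplies the leading term by its full factor.

These results are asymptotic. The constant $C_\varepsilon$ is very large and the packer enumerates all configurations, so PAS is not a practical replacement for the constant-time deterministic algorithms of [1]. It remains open to find a practical algorithm with the same leading term, and to determine the coefficient of $\log_2(1/\varepsilon)$ in the best exponent, which we have placed between 1 and 192.
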